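# On the Exact Stability Exponent of Adaptive Optimization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Pham, Reddi and Póczos bounded the uniform stability of adaptive methods with step size $c/t$ on $\mu$-Lipschitz, $L$-smooth losses. Their bound excludes momentum, and it is exponential in the number of steps $T$ when the second-moment parameter is constant. We determine the true growth rate.

Let $\alpha,\beta$ be Adam's momentum and second-moment parameters, let $\epsilon$ be its damping constant, and put $a=cL/\sqrt\epsilon$. For $\alpha\le\beta$, the worst-case stability on bounded losses with $n$ samples is $\Theta(\min\{1,T^{a/(1+a)}/n\})$. The exponent stays exactly the same on the whole region $\alpha^2\le\beta$, and this region is maximal. For $0<\beta<\alpha^2$, the number $a$ is multiplied by $\Theta(\nu^\kappa/\log\nu)$, where $\nu=\mu/\sqrt\epsilon\ge3$ and $\kappa=1-2\log\alpha/\log\beta$. For $\alpha\le\beta$ we also find the sharp weight decay threshold for stability uniformly in time.

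## 1 Introduction

Adagrad [5], RMSProp and Adam [4] divide each coordinate of their update by a running root mean square of past gradients. Replacing one training example therefore perturbs both the gradients and the preconditioner. The question is how much instability the second effect adds.

Nguyen et al. [1] studied this question without momentum, for step size $c/t$ and second-moment parameters $\beta_t$. Consider two runs on neighbouring samples that agree until time $t_0$. The main result of [1], Theorem 4 there, bounds their expected distance at time $T$ by a constant times

$$
\frac1n\sum_{t=t_0+1}^T \exp\Big(D_2\sum_{k=t+1}^T(1-\beta_k)\Big)\Big(\frac Tt\Big)^{c\sqrt{D_1}}\Big(\frac1t+1-\beta_t\Big).\tag{1}
$$

Here $D_2\ge 3/2$ and $c\sqrt{D_1}\ge(1-\frac1n)(1+\nu^2)a$. For constant $\beta_t$, the first factor is exponential in $T$. Even without that factor, the power of $T/t$ is at least about $1+\nu^2$ times the power $a$ known for SGD with step size $c/(t\sqrt\epsilon)$ [2]. This is a large loss when $\epsilon$ is small.

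**Our contributions.** First, we replace (1) by $O((T/t_0)^a/n)$, with an explicit constant (Theorem 2). The result covers RMSProp, Adagrad, and Adam with $\alpha\le\beta$. The resulting stability rate is optimal in both $n$ and $T$ (Theorem 3).

Second, we determine the stability exponent for all constant $(\alpha,\beta)$ (Theorem 4). We find it exactly when $\alpha^2\le\beta$. Otherwise we find the factor that multiplies $a$, up to constants depending only on $\alpha,\beta$. In particular, the dependence on $\beta$ suggested by (1) is absent from the worst-case exponent as long as $\beta\ge\alpha^2$.

Finally, for AdamW [6] with $\alpha\le\beta$, we show that $L/\sqrt\epsilon$ is the weight decay threshold for $O(1/n)$ stability at all times (Theorem 5).

## 2 Related Work

**Convergence.** The condition $\alpha<\sqrt\beta$ is familiar from convergence analyses of Adam and its variants [7, 8]. Under $\alpha\le\beta$, Xie and Li [9] bound the average update along a single run. Our Lemma 3 uses that condition to compare two runs. Its proof follows the storage function method of Willems [11], which Hu and Lessard [12] applied to optimization algorithms. The averaged update used in Section 5 is the Adam vector field of Dereich and Jentzen [10], adapted to damping inside the square root. We contribute sharp estimates of its Lipschitz constant.

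**Stability.** Uniform stability is due to Bousquet and Elisseeff [3]. Hardt, Recht and Singer [2] proved the rate $T^{cL/(1+cL)}/n$ for nonconvex SGD, and we use their burn-in argument. Momentum without adaptivity is treated in [13, 14]. Lower bounds for nonconvex SGD appear in [15, 16]. The example behind Theorem 3 uses negative curvature in the same way as [15], and serves to show that our upper bounds are sharp. The example in Lemma 6 relies on a different mechanism, which is specific to adaptive methods.

**Generalization.** Huang, Zhang and Chen [17] obtain a bound exponential in $T$ for Adam without the square root. They also obtain $O(1/n)$ for a modified algorithm with step size $O(1/T)$. Lashkari and Gheibi [18] state a bound linear in $T$ under a convexity assumption, using an approximation that treats the update as nonexpansive. Zhou et al. [19] give PAC-Bayesian bounds of order $n^{-1/2}$. We know of no earlier work that identifies the stability exponent of Adam, RMSProp or Adagrad in the setting of [1].

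## 3 Preliminaries

### 3.1 Excess risk decomposition

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d. sample. Write $F(x)=\mathbb E_zf(x;z)$ and $F_S(x)=\frac1n\sum_if(x;z_i)$ for $x\in\mathbb R^d$. The expected excess risk of an output $x_T$ is at most the generalization error $\mathbb E[F(x_T)-F_S(x_T)]$ plus the optimization error $\mathbb E[F_S(x_T)-\inf F_S]$. We study the first term.

### 3.2 Algorithmic stability

**Definition 1.** Let $S,S'$ differ in one position. Let $x_T,x_T'$ be the outputs on these samples, computed with the same random indices. The uniform stability is

$$\tau_T=\sup_{S,S',z}\mathbb E\,|f(x_T;z)-f(x_T';z)|.$$

**Theorem 1** ([2, Theorem 2.2]). $|\mathbb E[F(x_T)-F_S(x_T)]|\le\tau_T$.

### 3.3 Adaptive optimization methods

We use the adaptive optimization method (AOM) of [1], with constant momentum. Draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and put $g_t=\nabla f(x_{t-1};z_{i_t})$. With coordinatewise operations,

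$$
m_t=\alpha m_{t-1}+(1-\alpha)g_t,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,
$$

$$
s_t=\sqrt{v_t+\epsilon},\qquad u_t=m_t/s_t,\qquad x_t=x_{t-1}-\eta_tu_t .
$$

Here $\alpha,\beta_t\in[0,1)$, $\epsilon>0$, $\eta_t>0$, $m_0=0$ and $v_0\ge0$. The weight of $g_k$ in $m_t$ and the weight of $g_k^2$ in $v_t$ are

$$A_{tk}=(1-\alpha)\alpha^{t-k},\qquad B_{tk}=(1-\beta_k)\prod_{j=k+1}^t\beta_j .$$

Each family sums to at most $1$ over $k\le t$. For $t\ge2$, define

$$\rho_t=\frac{B_{t,t-1}}{B_{tt}}=\beta_t\,\frac{1-\beta_{t-1}}{1-\beta_t}.$$

We call the parameters **regular** if $\eta_t$ is nonincreasing and $\alpha\le\rho_t\le\eta_{t-1}/\eta_t$ for all $t\ge2$. The following choices are regular.

- **Adam and RMSProp:** $\beta_t=\beta\ge\alpha$, with any nonincreasing step sizes. Here $\rho_t=\beta$.
- **The same methods with bias correction.** This amounts to taking $1-\beta_t=(1-\beta)/(1-\beta^t)$ and step sizes $\eta_t/(1-\alpha^t)$. Again $\rho_t=\beta$.
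- **Adagrad in the form of [1]:** $\beta_t=1-\theta/t$ with $0<\theta\le1$, $\eta_t=c/t$, and any $\alpha$. Here $\rho_t=(t-\theta)/(t-1)$.

## 4 Stability of adaptive optimization methods

Run AOM on $S$ and $S'$ from the same initial state, and mark the second run with primes. A *hit* is a step that draws the position where the samples differ. Let $I$ be the time of the first hit. For an integer $t_0\ge0$, put

$$\delta_t=\|x_t-x_t'\|,\qquad \Delta_t=\mathbb E[\delta_t\mid I>t_0].$$

Vector norms are Euclidean. Following [1], we consider three assumptions.

1. Every $f(\cdot\,;z)$ is $\mu$-Lipschitz and has an $L$-Lipschitz gradient.
2. $0\le f\le M$.
3. Every coordinate of $v_t$ and $v_t'$, $t\ge1$, is at least $\lambda_1\ge0$.

Assumption 3 always holds with $\lambda_1=0$. We write

$$\ell=\frac{L}{\sqrt{\lambda_1+\epsilon}},\qquad \nu=\frac{\mu}{\sqrt{\lambda_1+\epsilon}},\qquad a=c\ell .$$

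**Lemma 1** (burn-in, after [2]). Under assumptions 1–3,

$$\mathbb E|f(x_T;z)-f(x_T';z)|\le Mt_0/n+\mu\Delta_T .$$

Without assumption 2, this holds with $M$ replaced by $2\mu\nu\sum_{t\le T}\eta_t$.

*Proof.* Split according to the event $\{I\le t_0\}$, which has probability at most $t_0/n$. For the second statement, use $\|u_t\|,\|u_t'\|\le\nu$. ∎

The analysis in [1] estimates $\|x_t-x_t'\|$ and $\|v_t-v_t'\|$ separately. This loses a cancellation between the numerator and denominator of the update. To retain it, we write $u-u'$ exactly as a linear function of $g-g'$.

Fix the random indices. Let bars denote averages of the two runs, so that $\bar g_t=(g_t+g_t')/2$, and put $W_t=\bar s_t^{\,2}$. For any sequence $w=(w_t)_{t\ge1}$ in $\mathbb R^d$, define coordinatewise

$$
r_t=\sum_{k\le t}B_{tk}\bar g_kw_k,\qquad
y_t=\sum_{k\le t}A_{tk}\Big(w_k-\bar g_k\frac{r_t}{W_t}\Big),\qquad
(\mathcal Kw)_t=\frac12\Big(\frac1{s_t}+\frac1{s_t'}\Big)y_t .\tag{2}
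$$

The map $\mathcal K$ is linear, and $(\mathcal Kw)_t$ depends only on $w_1,\dots,w_t$.

**Lemma 2.** Under assumptions 1 and 3:

(i) $u-u'=\mathcal K(g-g')$;

(ii) $W_t\ge\beta_tW_{t-1}+(1-\beta_t)\bar g_t^{\,2}$;

(iii) $\|(\mathcal Kw)_t\|\le(\lambda_1+\epsilon)^{-1/2}\sum_{k\le t}(A_{tk}+\nu^2B_{tk})\|w_k\|$.

The proof is in Appendix A. Part (iii) contains the same factor $1+\nu^2$ as (1). The next lemma shows that this factor disappears when squares are summed over time.

**Lemma 3.** Suppose $\rho_t\ge\alpha$ for all $t\ge2$. For every input $w$ and every coordinate, there are numbers $Z_t\ge0$ such that

$$y_t^2+Z_t\le\alpha y_{t-1}^2+\rho_tZ_{t-1}+(1-\alpha)w_t^2,\tag{3}$$

where the first two terms on the right are absent for $t=1$. For regular parameters, it follows under assumption 3 that, for every $T$,

$$\sum_{t\le T}\eta_t\|(\mathcal Kw)_t\|^2\le\frac1{\lambda_1+\epsilon}\sum_{t\le T}\eta_t\|w_t\|^2 .\tag{4}$$

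The proof is in Appendix B. These two lemmas give our first main result, proved in Appendix C.

**Theorem 2.** Under assumptions 1 and 3, AOM with regular parameters satisfies

$$\Delta_T\le\frac{2\mu(1+\nu^2)}{nL}\Big[\prod_{t=t_0+1}^T(1+\ell\eta_t)-1\Big].$$

In particular, if $\eta_t\le c/t$ and $t_0\ge1$, then

$$\Delta_T\le\frac{2\mu(1+\nu^2)}{nL}\Big(\frac T{t_0}\Big)^{a}.$$

**Corollary 1.** Under assumptions 1–3, with regular parameters and $\eta_t\le c/t$,

$$\tau_T\le\frac Mn\Big[1+2\Big(\frac{2\mu^2(1+\nu^2)}{LM}\Big)^{\frac1{1+a}}T^{\frac a{1+a}}\Big].$$

The same bound holds for the generalization error.

*Proof.* Put $G=2\mu^2(1+\nu^2)/L$ and $t_*=(GT^a/M)^{1/(1+a)}$, so that $G(T/t_*)^a=Mt_*$. Apply Lemma 1 and Theorem 2 with $t_0=\lceil t_*\rceil$, and then Theorem 1. ∎

**Remark 1.** Bias correction of the steps $c/t$ changes $\sum_t\eta_t$ by a bounded amount, so it affects only the constant in Corollary 1.

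For parameters that are not regular, Lemma 2(i) and (iii) still give

$$\Delta_t\le\Delta_{t-1}+\eta_t(1+\nu^2)\big(\ell\max_{k<t}\Delta_k+2\nu/n\big).$$

For $\eta_t\le c/t$, induction then gives $\Delta_T\le\frac{2\mu}{nL}(T/t_0)^{(1+\nu^2)a}$. Growth is therefore polynomial for every schedule. The substance of Theorem 2 is the smaller exponent.

The next theorem, proved in Appendix D, shows that this exponent is optimal.

**Theorem 3.** Let $x_0=v_0=0$, $\lambda_1=0$ and $\eta_t=c/t$, with any $\alpha$ and any $(\beta_t)$. There are $c_0,T_0>0$, depending only on $c,L,\mu,M,\epsilon,\alpha$, with the following property. For every $T\ge T_0$, some loss satisfying assumptions 1 and 2 has

$$\tau_T\ge c_0\min\{1,T^{a/(1+a)}/n\}\qquad\text{for all }n\ge2 .$$

Since $\tau_T\le M$, this matches Corollary 1 in both $n$ and $T$.

**Remark 2.** The proof also applies to SGD, by setting $s_t\equiv\sqrt\epsilon$. At $T=2n$ with $n$ large, the resulting lower bound exceeds the upper bound $O(T^an^{-1-a}\log n)$ stated for SGD in the arXiv version of [15]. We therefore take [2] as the SGD benchmark.

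## 5 Stability of adaptive optimization methods with large momentum

In this section $\beta_t=\beta$, $\eta_t=c/t$, $x_0=v_0=0$ and $\lambda_1=0$. We allow every pair $\alpha,\beta\in[0,1)$. For $0<\beta<\alpha^2$, put

$$\kappa=1-\frac{2\log\alpha}{\log\beta}\in(0,1).$$

**Definition 2.** The stability exponent $a^\star$ is defined by

$$\frac{a^\star}{1+a^\star}=\limsup_{T\to\infty}\frac{\log\big(\sup n\,\tau_T\big)}{\log T}.$$

The supremum is over all $n$, all dimensions, and all losses satisfying assumption 1.

Lemma 3 holds for arbitrary gradient sequences, but it requires $\alpha\le\beta$. To go further, we use the independence of the sampled indices.

Put $A_j=(1-\alpha)\alpha^j$ and $B_j=(1-\beta)\beta^j$ for $j\ge0$. For a bounded real random variable $g$ with independent copies $g_0,g_1,\dots$, define

$$\mathcal V(g)=\mathbb E\,\frac{\sum_jA_jg_j}{\sqrt{1+\sum_jB_jg_j^2}}.$$

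Call $\Gamma>0$ a *gain bound* if

$$|\mathcal V(g)-\mathcal V(g')|\le\Gamma\|g-g'\|_{L^2}$$

for all jointly distributed $g,g'$ with $|g|,|g'|\le\nu$.

**Lemma 4.** Let $\Gamma$ be a gain bound and put $\hat a=\Gamma a$. Under assumption 1, for $T\ge2$,

$$\mathbb E\,\delta_T\le\frac Cn(\log T)^2\,T^{\hat a/(1+\hat a)},$$

where $C$ depends only on $c,L,\mu,\epsilon,\alpha,\beta,\Gamma$. In particular, $a^\star\le\Gamma a$.

**Lemma 5.** The following are gain bounds:

(i) $\Gamma=1$, if $\alpha^2\le\beta\le\alpha$;

(ii) $\Gamma=C_{\alpha,\beta}\,\nu^\kappa/\log\nu$, if $0<\beta<\alpha^2$ and $\nu\ge3$;

(iii) $\Gamma=1+\nu$, if $\beta=0$.

The proofs are in Appendices E and F.

The curve $\alpha^2=\beta$ has a simple meaning. After one large gradient, its contribution to $m_t$ decays like $\alpha^j$, while its contribution to $s_t$ decays like $\beta^{j/2}$. If $\alpha^2>\beta$, the momentum is still large when $s_t$ has returned to order $\sqrt\epsilon$. The update is then very sensitive to the current gradient. Appendix G turns this effect into a lower bound.

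**Lemma 6.** Let $\beta<\alpha^2$ and $\nu\ge3$. Let $J$ be the least positive integer with $\beta^J\nu^2\le1$. Then

$$a^\star\ge a\Big(\frac{(1-\alpha)(1-\beta)\alpha^J\nu}{128J}-2\Big).$$

Convex losses on $\mathbb R^2$ suffice for this bound.

We can now state the second main result.

**Theorem 4.** If $\alpha^2\le\beta$, then for every $\mu$,

$$a^\star=\frac{cL}{\sqrt\epsilon}.$$

If $\alpha^2>\beta$ and $\nu=\mu/\sqrt\epsilon\ge3$, then

$$
a^\star\asymp\frac{cL}{\sqrt\epsilon}\cdot\frac{\nu^\kappa}{\log\nu}\quad\text{for }\beta>0,
\qquad\qquad
a^\star\asymp\frac{cL}{\sqrt\epsilon}\cdot\nu\quad\text{for }\beta=0 .
$$

The implied constants depend only on $\alpha$ and $\beta$.

*Proof.* Theorem 3, with $n=T$, gives $a^\star\ge a$ in every case.

For $\alpha\le\beta$, apply Theorem 2 and the second part of Lemma 1 with $t_0=\lceil T^{a/(1+a)}\rceil$. This gives $a^\star\le a$. The remaining upper bounds follow from Lemmas 4 and 5.

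Now let $\alpha^2>\beta$. Adding Lemma 6 to twice the inequality $a^\star\ge a$ gives

$$a^\star\ge a\,(1-\alpha)(1-\beta)\,\frac{\alpha^J\nu}{384J}.$$

If $\beta=0$, then $J=1$. If $\beta>0$, then $J\le1+2\log\nu/\log(1/\beta)$, so $J=O(\log\nu)$ and $\alpha^J\nu\ge\alpha\nu^\kappa$. ∎

## 6 Stability of adaptive optimization methods with weight decay

AdamW uses the update $x_t=(1-\eta\lambda)x_{t-1}-\eta u_t$. Section 5 of [1] gives a bound independent of $T$ when $\alpha=0$, $\beta$ is close enough to $1$, $\eta$ is small enough, and $\lambda$ lies in an interval depending on these choices. Lemma 3 identifies the threshold for $\lambda$.

**Theorem 5.** Let $\eta_t=\eta$, $\beta_t=\beta\ge\alpha$ and $0\le\eta\lambda<1$.

(i) If $\lambda>\ell$ and assumptions 1 and 3 hold, then $\sup_T\tau_T\le C/n$. The constant depends only on $\eta,\lambda,\ell,\mu,\nu,\alpha,\beta$.

(ii) Let $x_0=v_0=0$ and $\lambda_1=0$. If $\lambda<\ell$, there are $c_0>0$ and a loss satisfying assumptions 1 and 2 such that $\liminf_{T\to\infty}\tau_T\ge c_0$ for every $n$.

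The proof is in Appendix H.

## 7 Conclusion

For $\alpha^2\le\beta$, the adaptive preconditioner adds nothing to the worst-case stability exponent beyond rescaling the step size by $\epsilon^{-1/2}$. For $\alpha^2>\beta$, it multiplies the exponent by a power of $\mu/\sqrt\epsilon$, up to a logarithm that we also determine.

These are worst-case statements. They are compatible with the dependence on $\beta$ that [1] observed on particular problems. Our lower bounds concern $\lambda_1=0$, and the example for $\alpha^2>\beta$ uses unbounded Lipschitz losses. The exact constant in that regime remains open.

---

# Appendix

Symbols introduced within a proof are local to that proof unless stated otherwise.

## A Proof of Lemma 2

(i) For $w=g-g'$, we have $2r_t=v_t-v_t'=2\bar s_t(s_t-s_t')$. Hence

$$y_t=(m_t-m_t')-\bar m_t\,\frac{s_t-s_t'}{\bar s_t}.$$

Multiplying by $\frac12(1/s_t+1/s_t')=\bar s_t/(s_ts_t')$ gives $(m_ts_t'-m_t's_t)/(s_ts_t')=u_t-u_t'$.

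(ii) In each coordinate, $s_t$ is the Euclidean norm of

$$\big(\sqrt{\beta_t}\,s_{t-1},\ \sqrt{1-\beta_t}\,g_t,\ \sqrt{(1-\beta_t)\epsilon}\big).$$

Average this vector over the two runs and apply the triangle inequality.

(iii) The coefficient of $w_k$ in $y_t$ is $A_{tk}-B_{tk}\bar m_t\bar g_k/W_t$. In every coordinate, $|\bar m_t|,|\bar g_k|\le\mu$ and $s_t,s_t'\ge\sqrt{\lambda_1+\epsilon}$. The bound follows. ∎

## B Proof of Lemma 3

Fix a coordinate. Define two quadratic functions of $q\in\mathbb R$:

$$
Q_t(q)=\sum_{k\le t}A_{tk}(w_k-\bar g_kq)^2,\qquad
P_t(q)=\frac{1-\alpha}{1-\beta_t}\,(W_tq^2-2r_tq).
$$

Put $N_t=\sup_q(Q_t(q)-P_t(q))$ and $Z_t=N_t-y_t^2$. The recursion below shows that $N_t$ is finite.

The function $P_t$ is minimized at $q_t=r_t/W_t$. By Cauchy–Schwarz,

$$y_t^2\le Q_t(q_t)\le N_t+P_t(q_t).$$

Since $P_t(0)=0$, this gives

$$Z_t\ge-\min P_t\ge0 .\tag{5}$$

For $t\ge2$, the definitions and Lemma 2(ii) give

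$$Q_t(q)=\alpha Q_{t-1}(q)+(1-\alpha)(w_t-\bar g_tq)^2,$$

$$P_t(q)\ge\rho_tP_{t-1}(q)+(1-\alpha)\big[(w_t-\bar g_tq)^2-w_t^2\big].$$

Subtracting,

$$Q_t-P_t\le\alpha(Q_{t-1}-P_{t-1})-(\rho_t-\alpha)P_{t-1}+(1-\alpha)w_t^2 .$$

Since $\rho_t\ge\alpha$, inequality (5) yields

$$N_t\le\alpha N_{t-1}+(\rho_t-\alpha)Z_{t-1}+(1-\alpha)w_t^2 .$$

This is (3). For $t=1$, the two displayed relations for $Q_t$ and $P_t$ hold without the terms of index $0$. Hence $N_1\le(1-\alpha)w_1^2$.

For regular parameters, multiplying (3) by $\eta_t$ gives

$$\eta_ty_t^2+\eta_tZ_t\le\alpha\eta_{t-1}y_{t-1}^2+\eta_{t-1}Z_{t-1}+(1-\alpha)\eta_tw_t^2 .$$

Summing over $t\le T$ gives $\sum\eta_ty_t^2\le\sum\eta_tw_t^2$. Finally, sum over coordinates and use $s_t,s_t'\ge\sqrt{\lambda_1+\epsilon}$ to obtain (4). ∎

## C Proof of Theorem 2

**Step 1: a linear system.** Fix the indices and put $d_t=x_t-x_t'$. We write

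$$g_t-g_t'=H_td_{t-1}+\xi_t$$

as follows. At a hit, take $H_t=0$ and $\xi_t=g_t-g_t'$. At any other step, take $\xi_t=0$ and $H_t=(g_t-g_t')d_{t-1}^\top/\|d_{t-1}\|^2$, or $H_t=0$ if $d_{t-1}=0$. Then $\|H_t\|\le L$ and $\|\xi_t\|\le2\mu$.

Put $e=\mathcal K\xi$ and $(Hd)_t=H_td_{t-1}$. Lemma 2(i) gives

$$d_t=d_{t-1}-\eta_t(\mathcal KHd)_t-\eta_te_t,\qquad d_0=0 .$$

With $\mathcal K$ and $H$ held fixed, this system is linear. Hence $d=\sum_kd^{(k)}$, where $d^{(k)}_t=0$ for $t<k$, $d^{(k)}_k=-\eta_ke_k$, and

$$d^{(k)}_t=d^{(k)}_{t-1}-\eta_t(\mathcal KHd^{(k)})_t\qquad(t>k).$$

**Step 2: growth of one summand.** Fix $k$. Put $p_t=\|d^{(k)}_t\|$ and $q_t=\|(\mathcal KHd^{(k)})_t\|$. The input $Hd^{(k)}$ vanishes up to and including time $k$. By (4),

$$E_t:=\sum_{j=k+1}^t\eta_j\big(\ell p_{j-1}^2-q_j^2/\ell\big)\ge0 .$$

Let $\phi_t=1+\ell\eta_t$. For $t>k$, Cauchy–Schwarz gives

$$p_t^2\le(p_{t-1}+\eta_tq_t)^2\le\phi_t\big(p_{t-1}^2+\eta_tq_t^2/\ell\big)=\phi_t\big(\phi_tp_{t-1}^2+E_{t-1}-E_t\big).$$

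Since $\phi_t\ge1$ and $E_{t-1},E_t\ge0$, it follows that

$$p_t^2+E_t\le\phi_t^2\,(p_{t-1}^2+E_{t-1}).$$

As $E_k=0$, we obtain $p_T\le\eta_k\|e_k\|\prod_{t=k+1}^T\phi_t$.

**Step 3: expectation.** Condition on $I>t_0$. Then $e_k=0$ for $k\le t_0$, and each later step is a hit with probability $1/n$. Lemma 2(iii) gives

$$\mathbb E[\|e_k\|\mid I>t_0]\le2\nu(1+\nu^2)/n .\tag{6}$$

The factors $\phi_t$ are deterministic, so

$$\Delta_T\le\frac{2\nu(1+\nu^2)}n\sum_{k=t_0+1}^T\eta_k\prod_{t=k+1}^T\phi_t=\frac{2\nu(1+\nu^2)}{n\ell}\Big[\prod_{t=t_0+1}^T\phi_t-1\Big].$$

Now use $\nu/\ell=\mu/L$. For $\eta_t\le c/t$ and $T\ge t_0\ge1$, the product is at most $(T/t_0)^a$. For $T<t_0$ we have $\Delta_T=0$. ∎

## D Proof of Theorem 3

**The example.** Put $R=\min\{\mu/L,\sqrt{M/L}\}$, $G(y)=L(R-|y-R|)_+$ and $e=(1,\dots,1)/\sqrt d$. For $z\in\{0,1\}$, let

$$f(x;z)=\int_{\langle e,x\rangle+zR/2}^\infty G(y)\,dy .$$

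The function $G$ is $L$-Lipschitz, lies in $[0,LR]$, and has integral $LR^2$. So assumptions 1 and 2 hold.

Let $S$ consist of zeros, and let $S'$ contain a single one. The run on $S$ stays at the origin. On $S'$, symmetry gives $x_t'=y_te$, $g_t'=-G_te$ and $m_t'=-p_te$, where

$$G_t\ge0,\qquad p_t=\alpha p_{t-1}+(1-\alpha)G_t .$$

Every coordinate of $s_t'$ is at most $\sigma=\sqrt{\epsilon+\mu^2/d}$. Hence $y_t\ge y_{t-1}+\eta_tp_t/\sigma$. If $0\le y_{t-1}\le R/2$, then $G_t\ge Ly_{t-1}$, and also $G_t\ge LR/2$ if step $t$ is a hit.

**Growth.** Take $d=\lceil\log T\rceil$. Then $a_d=cL/\sigma$ satisfies $a-a\nu^2/(2d)\le a_d\le a$, so $T^{a-a_d}$ is bounded. Below, $C$ and $c_1,c_2,c_3$ are positive constants depending only on the quantities listed in the theorem.

Let $b=\alpha/(1-\alpha)$, and let $K$ be an integer with $b<K\le T$. Suppose that $I\le K$ and $y_T\le R/2$. Since $y_t$ is nondecreasing, we have $y_t\le R/2$ for all $t\le T$, and $y_K\ge y_I\ge c_1/K$.

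Define $\pi_0=0$ and $\pi_t=\alpha\pi_{t-1}+(1-\alpha)y_{t-1}$. For $t\le T$,

$$p_t\ge L\pi_t,\qquad \pi_t\le y_{t-1},\qquad (1+b)\pi_t-b\pi_{t-1}=y_{t-1}.$$

Therefore $\Phi_t=y_t+a_db\,\pi_t/(t+1)$ satisfies

$$\Phi_t-\Phi_{t-1}\ge\frac{a_d}t\Big(1-\frac bt\Big)y_{t-1},\qquad y_{t-1}\le\Phi_{t-1}\le\Big(1+\frac{ab}t\Big)y_{t-1}.$$

For $K<t\le T$, this gives $\log(\Phi_t/\Phi_{t-1})\ge a_d/t-C/t^2$. Summing,

$$y_T\ge c_2K^{-1}(T/K)^a .$$

Choose $K=\lfloor c_3T^{a/(1+a)}\rfloor$, with $c_3$ small enough that the right side exceeds $R/2$. For large $T$ we have $b<K\le T$, so we reach a contradiction. Thus $I\le K$ implies $y_T>R/2$, and hence

$$f(x_T;0)-f(x_T';0)\ge LR^2/8 .$$

Finally, $\mathbb P(I\le K)\ge1-\exp(-K/n)\ge\frac12\min\{1,K/n\}$. ∎

## E Proof of Lemma 4

Constants depend only on the quantities listed in the lemma. We may assume that $T$ is large, because $\mathbb E\delta_T\le2c\nu(1+\log T)T/n$ always holds.

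**Step 1: the averaged field.** For a sequence $\mathbf g=(\mathbf g_j)_{j\ge0}$ of vectors of norm at most $\mu$, put

$$U(\mathbf g)=\frac{\sum_jA_j\mathbf g_j}{\sqrt{\epsilon+\sum_jB_j\mathbf g_j^2}}.$$

Then $u_t=U(g_t,\dots,g_1,0,\dots)$ and $\|U\|\le\nu$. Bounding the partial derivatives gives

$$\|U(\mathbf g)-U(\mathbf g')\|\le C\sum_j(A_j+B_j)\|\mathbf g_j-\mathbf g_j'\| .\tag{7}$$

Let $V(x)$ be the mean of $U$ when its arguments are independent copies of $\nabla f(x;z)$, with $z$ uniform on $S$. The $i$th coordinate of $V(x)$ is $\mathcal V(\partial_if(x;z)/\sqrt\epsilon)$. Therefore

$$\|V(x)-V(x')\|^2\le\frac{\Gamma^2}\epsilon\,\mathbb E_z\|\nabla f(x;z)-\nabla f(x';z)\|^2\le\Gamma^2\ell^2\|x-x'\|^2 .\tag{8}$$

**Step 2: conditioning on the first hit.** Choose a positive integer $N=O(\log T)$ with $\alpha^N+\beta^N\le1/T$. Put $K=\lceil T^{\hat a/(1+\hat a)}\rceil$, so that $K\ge2N$ for large $T$.

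Condition on $I=k$, where $K<k\le T$. The indices after time $k$ remain independent and uniform. For $t\le k+N$, we have $\delta_t\le CN/k$.

For $k+N<t\le T$, define

$$U_t(x)=U\big(\nabla f(x;z_{i_t}),\dots,\nabla f(x;z_{i_{t-N+1}}),0,\dots\big),\qquad V_N(x)=\mathbb E\,U_t(x).$$

By (7), $\|V_N(x)-V(x)\|\le C/T$. During the last $N$ steps, each iterate moves by $O(N/t)$. Let $h_t$ be the number of hits in $(t-N,t]$. Using (7) again,

$$u_t-u_t'=V(x_{t-N})-V(x_{t-N}')+\xi_t+O(N/t+h_t),\tag{9}$$

where

$$\xi_t=(U_t-V_N)(x_{t-N})-(U_t-V_N)(x_{t-N}').$$

We have $\|\xi_t\|\le C\delta_{t-N}$. Also, $\xi_t$ has mean zero given the indices up to time $t-N$. Thus $\xi_t$ and $\xi_{t'}$ are orthogonal in $L^2$ whenever $|t-t'|\ge N$.

Put $D_t=\max_{j\le t}\|\delta_j\|_{L^2}$, under the conditional law. With sums over $k+N<j\le t$,

$$
\Big\|\sum_j\frac{\xi_j}j\Big\|_{L^2}\le C\sqrt{N/k}\;D_t,\qquad
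\Big\|\sum_j\frac{h_j}j\Big\|_{L^2}\le N\Big(\frac{\log T}n+\frac1{\sqrt{nk}}\Big).
$$

For the second estimate, the sum is at most $N\sum_{j=k+1}^T\mathbf 1\{j\text{ is a hit}\}/j$. The latter sum has mean at most $(\log T)/n$ and variance at most $1/(nk)$.

Multiply (9) by $c/t$, sum over time, and use (8). For $k\le t\le T$, this gives

$$D_t\le E_k+\sum_{j=k+1}^t\frac{\hat a}jD_{j-1}+\varepsilon_TD_t,$$

where

$$E_k=C(\log T)^2\Big(\frac1k+\frac1n\Big),\qquad\varepsilon_T=C\sqrt{N/K}.$$

Since $\varepsilon_T\log T\to0$, the discrete Grönwall inequality yields

$$D_T\le\frac{E_k}{1-\varepsilon_T}\Big(\frac Tk\Big)^{\hat a/(1-\varepsilon_T)}\le CE_k\Big(\frac Tk\Big)^{\hat a}.$$

**Step 3: summing over $k$.** The probabilities $\mathbb P(I=k)$ are nonincreasing in $k$, so they are at most $\min\{1/n,1/k\}$. Hence

$$\mathbb P(I=k)\Big(\frac1k+\frac1n\Big)\le\frac2{nk}.$$

On $\{I\le K\}$ use $\delta_T\le C\log T$. On $\{I>T\}$ we have $\delta_T=0$. Altogether,

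$$n\,\mathbb E\delta_T\le CK\log T+C(\log T)^2\sum_{k>K}\frac1k\Big(\frac Tk\Big)^{\hat a}\le C(\log T)^2\,T^{\hat a/(1+\hat a)} .\qquad∎$$

## F Proof of Lemma 5

**Step 1: the derivative.** Put $w_j=B_jg_j^2$, $v=\sum_{j\ge1}w_j$ and $\Sigma=1+w_0+v$. All variables are bounded, so we may differentiate under the expectation. The derivative of $\mathcal V$ at $g$ in a bounded direction $h$ is $\mathbb E[h(\phi_1(g)-\phi_2(g))]$, where

$$\phi_1(y)=\sum_jA_j\,\mathbb E\big[(\Sigma-w_j)\Sigma^{-3/2}\,\big|\,g_j=y\big],$$

$$\phi_2(y)=\sum_{i\ne j}A_iB_j\,\mathbb E\big[g_ig_j\Sigma^{-3/2}\,\big|\,g_j=y\big].$$

In this proof, $\|\cdot\|$ is the $L^2$ norm under the law of $g$. By integrating along the segment from $g$ to $g'$, it suffices to prove $\|\phi_1-\phi_2\|\le\Gamma$ whenever $|g|\le\nu$.

We have $0\le\phi_1\le1$. Apply Jensen's inequality, and bound $\Sigma-w_j$ by $\Sigma$ for $j\ge1$. This gives

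$$\|\phi_1\|^2\le\mathbb E\Big[(1-\alpha)\frac{(1+v)^2}{\Sigma^3}+\frac\alpha\Sigma\Big].\tag{10}$$

If $\beta=0$, then $\phi_2(y)=\alpha\,(\mathbb Eg)\,y(1+y^2)^{-3/2}$, so $|\phi_2|\le\nu$. This proves (iii). Assume from now on that $\beta>0$.

**Step 2: factorization.** Let $\omega$ have the Gamma distribution with shape $3/2$ and rate $1$. Then $(1+t)^{-3/2}=\mathbb E_\omega e^{-\omega t}$ for $t\ge0$. For fixed $\omega$, put

$$e_j(y)=e^{-\omega B_jy^2},\qquad Z_j=\mathbb E\,e_j(g),\qquad \zeta_j=\prod_{l\notin\{0,\max(j,1)\}}Z_l .$$

By independence, $\phi_2(y)=\mathbb E\,k(g,y)$, where

$$k(y',y)=y'y\;\mathbb E_\omega\sum_{i\ne j}A_iB_j\,e_i(y')e_j(y)\prod_{l\notin\{i,j\}}Z_l .$$

The sequence $Z_j\in(0,1]$ is nondecreasing. Hence $\zeta_j$ is nonincreasing, and for $i\ne j$,

$$\prod_{l\notin\{i,j\}}Z_l\le\zeta_{\max(i,j)}\le\sqrt{\zeta_i\zeta_j}\le\zeta_0 .\tag{11}$$

**Step 3: domination of the kernel when $\alpha^2\le\beta\le\alpha$.** Fix $y$ and $\omega$. Put $G_j=e_j(y)\sqrt{\zeta_j}$ and $F_j=e_j(y)\zeta_j$. Then $G_jG_l\le F_j$ for all $l\ge j$.

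Let $\theta\in\{\alpha,\beta\}$, and put $\Psi_j=\sum_{i\ge0}(1-\theta)\theta^iG_{j+i}$. Then $\Psi_j=(1-\theta)G_j+\theta\Psi_{j+1}$. Expanding the square gives the first inequality below, and convexity gives the second:

$$\Psi_j^2\le(1-\theta^2)F_j+\theta^2\Psi_{j+1}^2,\qquad \Psi_j^2\le(1-\theta)F_j+\theta\Psi_{j+1}^2 .$$

For both choices of $\theta$ we have $\theta^2\le\beta\le\theta$. A convex combination of the two inequalities therefore gives

$$\Psi_j^2\le(1-\beta)F_j+\beta\Psi_{j+1}^2 .$$

Since $\Psi_j\le1$, iterating yields $\Psi_0^2\le\sum_jB_jF_j$.

Use this with $\theta=\alpha$ at $y'$ and with $\theta=\beta$ at $y$. By (11) and Cauchy–Schwarz in $\omega$,

$$|k(y',y)|\le\varrho(y')\varrho(y),\qquad\text{where}\quad\varrho(y)^2=y^2\,\mathbb E_\omega\sum_jB_je_j(y)\zeta_j .\tag{12}$$

We now compute $R=\|\varrho\|^2$. Each term with $j\ge1$ equals $\mathbb E[w_j(1+v)^{-3/2}]$. For $j=0$, note that $\sum_{l\ge2}w_l$ has the law of $\beta v$, and that both are independent of $w_0$. Thus

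$$R=\mathbb E\Big[\frac{w_0}{(1+w_0+\beta v)^{3/2}}+\frac v{(1+v)^{3/2}}\Big].$$

Adding (10) and applying Lemma 7 from Appendix I gives

$$\|\phi_1\|^2+R\le1 .\tag{13}$$

**Step 4: proof of (i).** Let $\mathbf 1_\pm$ be the indicator of $\{\pm g>0\}$. Put

$$p_\pm=\mathbb E\mathbf 1_\pm,\qquad R_\pm=\mathbb E[\varrho^2\mathbf 1_\pm],\qquad M_\pm=\mathbb E[\varrho\mathbf 1_\pm]\le\sqrt{p_\pm R_\pm}.$$

Then $R=R_++R_-$. By symmetry, assume $R_+\ge R_-$.

The kernel $k(y',y)$ has the sign of $y'y$. For $\pm y>0$, (12) therefore gives

$$-M_\mp\varrho(y)\le\phi_2(y)\le M_\pm\varrho(y).$$

Also $\phi_2(0)=0$. It follows that $\|\phi_2\|^2\le RR_+$. Since $\phi_1\ge0$, two applications of Cauchy–Schwarz give

$$-\mathbb E[\phi_1\phi_2]\le\sqrt{R_+R_-}\,\big(\sqrt{p_-}\,\|\phi_1\mathbf 1_+\|+\sqrt{p_+}\,\|\phi_1\mathbf 1_-\|\big)\le\sqrt{R_+R_-}\,\|\phi_1\| .$$

By (13) and the AM–GM inequality,

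$$
\begin{aligned}
\|\phi_1-\phi_2\|^2&\le1-R+2\sqrt{R_-R_+(1-R)}+RR_+\\
&\le1-R+R_-+R_+(1-R)+RR_+=1 .
\end{aligned}
$$

**Step 5: proof of (ii).** Constants now depend only on $\alpha,\beta$. By (11),

$$|\phi_2(y)|\le\mathbb E_\omega\Big[\zeta_0\Big(\sum_jB_j|y|e_j(y)\Big)\,\mathbb E_g\sum_iA_i|g|e_i(g)\Big].\tag{14}$$

The sum over $j$ is at most $\sum_j\sqrt{B_j/\omega}=C\omega^{-1/2}$.

Put $Y=\sqrt\omega\,|g|$. By the definition of $\kappa$, $A_i$ is a constant multiple of $B_i^{(1-\kappa)/2}$. Therefore

$$\sum_iA_i|g|e_i(g)=C\omega^{-1/2}Y^\kappa\sum_i(B_iY^2)^{(1-\kappa)/2}e^{-B_iY^2}\le C'\omega^{-1/2}Y^\kappa .$$

The last sum is bounded uniformly in $Y$ because $B_i$ is geometric and $\kappa<1$.

Let $Q(Y)=\sum_j(1-e^{-B_jY^2})$ and $\Lambda=\mathbb E_gQ(Y)=\sum_j(1-Z_j)$. Then

$$\zeta_0\le\exp\Big(-\sum_{j\ge2}(1-Z_j)\Big)\le e^{2-\Lambda}.$$

Counting the indices with $B_jY^2\ge1$ shows that $\log(2+Y)\le C(1+Q(Y))$. The function $t^\kappa/\log(2+t)$ is continuous and eventually increasing, and $Y\le(1+\sqrt\omega)\nu$. Hence

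$$Y^\kappa\le C\,(1+Q(Y))\,(1+\sqrt\omega)\,\frac{\nu^\kappa}{\log\nu}.$$

Substitute these estimates into (14) and use $(1+\Lambda)e^{-\Lambda}\le1$. We obtain

$$|\phi_2(y)|\le C\,\frac{\nu^\kappa}{\log\nu}\;\mathbb E_\omega\frac{1+\sqrt\omega}\omega .$$

The last expectation is finite. Since $\phi_1\le1$ and $\nu^\kappa/\log\nu\ge\kappa$, part (ii) follows. ∎

## G Proof of Lemma 6

Put

$$\Theta=\frac{(1-\alpha)(1-\beta)\alpha^J\nu}{16},\qquad a'=a\Big(\frac\Theta{8J}-2\Big).$$

We may assume $a'>0$. Constants below do not depend on $n$, $T$ or the hitting time.

**The example.** For $x=(x^{(1)},x^{(2)})$, write $y=x^{(1)}-x^{(2)}$. Put $R=\sqrt\epsilon/L$ and $\psi(y)=\max\{-R,\min\{y,R\}\}$. There are three data points, with losses

$$f(x;\mathsf b)=\frac\mu2(x^{(1)}+x^{(2)}),\qquad f(x;\mathsf h)=-\frac\mu2y,$$

$$f(x;\mathsf s)=\sqrt\epsilon\,(x^{(1)}+x^{(2)})+\frac L2\int_0^y\psi .$$

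These losses are convex and $L$-smooth. Since $\nu\ge3$, every gradient coordinate has absolute value at most $\mu/2$. So assumption 1 holds.

Take $n=T\ge8J$. Let $S$ contain $\lceil n/(4J)\rceil$ copies of $\mathsf b$, with $\mathsf s$ in all other positions. Obtain $S'$ by replacing one $\mathsf s$ by $\mathsf h$. The run on $S$ has $y=0$ at all times.

We study the run on $S'$ and drop the primes. With $\tilde m_t=(m_t^{(1)}+m_t^{(2)})/2$, the update gives

$$
y_t-y_{t-1}=\frac ct\Big[\tilde m_t\Big(\frac1{s_t^{(2)}}-\frac1{s_t^{(1)}}\Big)-\frac12\Big(\frac1{s_t^{(1)}}+\frac1{s_t^{(2)}}\Big)\big(m_t^{(1)}-m_t^{(2)}\big)\Big].\tag{15}
$$

The gradients contribute as follows.

| Sample | $(g^{(1)}+g^{(2)})/2$ | $g^{(1)}-g^{(2)}$ | $(g^{(1)})^2-(g^{(2)})^2$ |
|---|---|---|---|
| $\mathsf b$ | $\mu/2$ | $0$ | $0$ |
| $\mathsf s$ | $\sqrt\epsilon$ | $L\psi(y)$ | $2\sqrt\epsilon L\psi(y)$ |
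| $\mathsf h$ | $0$ | $-\mu$ | $0$ |

Fix a sufficiently large constant $k_0$, and condition on $I=k\ge k_0$. Then $y_t=0$ for $t<k$, and (15) gives $y_k\ge c_1/k$ for some $c_1>0$.

**One-step growth.** Let $P_t$ be the event that step $t-J$ draws $\mathsf b$ and steps $t-J+1,\dots,t$ all draw $\mathsf s$. We claim that for $t>k$,

$$y_t\ge y_{t-1}+\frac at(\Theta\mathbf 1_{P_t}-2)\psi(y_{t-1}),\qquad \psi(y_t)\ge\sqrt\alpha\,\psi(y_{t-1})\ge0 .\tag{16}$$

The second statement is immediate for $t\le k$. Suppose it holds before time $t$. The table then gives $\tilde m_t\ge0$ and $s_t^{(1)}\ge s_t^{(2)}$, so the first term in the bracket of (15) is nonnegative. Also,

$$m_t^{(1)}-m_t^{(2)}\le L\sum_{j\le t}A_{tj}\psi(y_{j-1})\le L\,\frac{1-\alpha}{1-\sqrt\alpha}\,\psi(y_{t-1})\le2L\psi(y_{t-1}).$$

So the second term, including its sign, is at least $-2\ell\psi(y_{t-1})$.

On $P_t$, each coordinate of $v_t$ is at most $\beta^J\mu^2/4+9\epsilon/4\le5\epsilon/2$. Hence each coordinate of $s_t$ is at most $2\sqrt\epsilon$. The first term in the bracket then equals

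$$
\tilde m_t\,\frac{v_t^{(1)}-v_t^{(2)}}{s_t^{(1)}s_t^{(2)}(s_t^{(1)}+s_t^{(2)})}
\ge\frac{(1-\alpha)\alpha^J\mu}2\cdot\frac{2(1-\beta)\sqrt\epsilon L\psi(y_{t-1})}{16\epsilon^{3/2}}=\Theta\ell\psi(y_{t-1}).
$$

This proves the first statement in (16). Since $\psi$ is nondecreasing and $1$-Lipschitz, we get $\psi(y_t)\ge(1-2a/t)\psi(y_{t-1})$. For large $k_0$, this proves the second statement and completes the induction.

**Accumulated growth.** For $y>0$, let $\Phi(y)=\int_R^y dy'/\psi(y')$. This function is increasing, and $\Phi(y)\ge\log(y/R)$. Since $\psi$ is $1$-Lipschitz,

$$\Phi(y+\sigma\psi(y))-\Phi(y)\ge\log(1+\sigma)\ge\sigma-\sigma^2\qquad(|\sigma|\le1/2).$$

For large $k_0$, (16) therefore gives

$$\Phi(y_T)\ge-\log k+\sum_{t=k+1}^T\frac at(\Theta\mathbf 1_{P_t}-2)-C .\tag{17}$$

At most a fraction $1/(2J)$ of $S'$ differs from $\mathsf s$. For $t>k+J$, it follows that

$$\mathbb P(P_t\mid I=k)\ge\frac1{4J}\Big(1-\frac1{2J}\Big)^J\ge\frac1{8J}.$$

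Two of these events are independent when their times differ by more than $J$. Hence the variance of $\sum_{k+J<t\le T}\mathbf 1_{P_t}/t$ is at most $(2J+1)/k\le1/2$. By Chebyshev's inequality, this sum is at least its mean minus $1$ with conditional probability at least $1/2$. On that event, (17) gives

$$\Phi(y_T)\ge-\log k+a'\log(T/k)-C' .$$

The right side is nonnegative for $k\le K=\lfloor c_2T^{a'/(1+a')}\rfloor$, provided $c_2>0$ is small enough. Then $y_T\ge R$, and the two losses at the test point $\mathsf h$ differ by at least $\mu R/2$.

For large $T=n$, we have $\mathbb P(k_0\le I\le K)\ge K/(4n)$. Thus $n\tau_T\ge\mu RK/16$, which proves $a^\star\ge a'$. ∎

## H Proof of Theorem 5

(i) Lemmas 2 and 3 involve only the recursions for $m_t$ and $v_t$, so they apply to AdamW. The decomposition in Appendix C also applies, with $d_{t-1}$ multiplied by $1-\eta\lambda$. Define $p_t,q_t$ as there. For $t>k$,

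$$p_t\le(1-\eta\lambda)p_{t-1}+\eta q_t,$$

and convexity gives

$$p_t^2\le(1-\eta\lambda)p_{t-1}^2+\frac\eta\lambda q_t^2 .\tag{18}$$

Choose $\theta\in(\beta,1)$ such that

$$1-\eta\lambda+\frac{\eta\ell^2}\lambda\cdot\frac{1-\alpha}{1-\alpha/\theta}\le\theta .$$

This is possible because $\lambda>\ell$ makes the inequality strict at $\theta=1$.

Multiply (3) by $\theta^{-t}$ and sum over time and coordinates. Since $\rho_t=\beta<\theta$, the terms in $Z_t$ can be discarded. This gives

$$\sum_{t=k+1}^T\theta^{-t}q_t^2\le\ell^2\,\frac{1-\alpha}{1-\alpha/\theta}\sum_{t=k+1}^T\theta^{-t}p_{t-1}^2 .$$

Together with (18) and the choice of $\theta$, we obtain

$$\sum_{t=k+1}^T\theta^{-t}p_t^2\le\sum_{t=k}^{T-1}\theta^{-t}p_t^2 .$$

Cancelling common terms gives $p_T\le\theta^{(T-k)/2}p_k$. Recall that $p_k=\eta\|e_k\|$. Summing over $k$ and using (6) with $t_0=0$,

$$\tau_T\le\frac{2\eta\mu\nu(1+\nu^2)}{n(1-\sqrt\theta)} .$$

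(ii) Use the example and notation of Appendix D. Fix $d$ large enough that $L/\sigma>\lambda$. The run on $S$ stays at the origin. On $S'$,

$$y_t\ge(1-\eta\lambda)y_{t-1}+\eta p_t/\sigma\ge0 .$$

Put $\Phi_t=y_t+b\eta p_t/\sigma$, with $b=\alpha/(1-\alpha)$. Since $(1+b)p_t-bp_{t-1}=G_t$,

$$(1-\alpha)\Phi_t\le y_t\le\Phi_t,\qquad \Phi_t\ge\Phi_{t-1}+\eta\,(G_t/\sigma-\lambda y_{t-1}).$$

Thus $\Phi_t\ge(1-\eta\lambda)\Phi_{t-1}$ at every step. Whenever $\Phi_{t-1}\le R/2$, we also have

$$\Phi_t\ge\big(1+\eta(1-\alpha)(L/\sigma-\lambda)\big)\Phi_{t-1}.$$

A hit occurs almost surely and makes $\Phi_t$ positive. The sequence $\Phi_t$ then grows until it exceeds $R/2$, and afterwards it never falls below $(1-\eta\lambda)R/2$. So almost surely, for all large $t$,

$$y_t\ge y_*:=(1-\alpha)(1-\eta\lambda)R/2 .$$

Fatou's lemma, at the test point $z=0$, gives $\liminf_T\tau_T\ge Ly_*^2/2$. ∎

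## I Supportive lemmas

**Lemma 7.** Let $\alpha,\beta\in[0,1]$ with $\alpha^2\le\beta$. For $w,v\ge0$ and $\Sigma=1+w+v$,

$$\frac w{(1+w+\beta v)^{3/2}}+\frac v{(1+v)^{3/2}}+\frac\alpha\Sigma+(1-\alpha)\frac{(1+v)^2}{\Sigma^3}\le1 .$$

*Proof.* The left side is nondecreasing in $\alpha$, and $\alpha\le\sqrt\beta\le(1+\beta)/2$. After substituting $\alpha=(1+\beta)/2$, it is convex in $\beta\in[0,1]$. So it suffices to treat the two endpoints. Put $p=1+w$ and $q=1+v$.

**Case 1: $\beta=1$, $\alpha=1$.** Since $1-1/\Sigma=v/q+w/(q\Sigma)$, the claim is

$$\frac w\Sigma\big(\Sigma^{-1/2}-q^{-1}\big)\le\frac vq\big(1-q^{-1/2}\big).$$

If $\Sigma\ge q^2$, the left side is nonpositive. Otherwise,

$$\frac w\Sigma=1-\frac q\Sigma\le\frac vq,\qquad 0\le\Sigma^{-1/2}-q^{-1}\le q^{-1/2}-q^{-1}\le1-q^{-1/2}.$$

Multiplying these inequalities proves the claim.

**Case 2: $\beta=0$, $\alpha=1/2$.** Put $X=w/p$, $Y=v/q$, $P=p^{-1/2}$, $Q=q^{-1/2}$ and $u=1/\Sigma$. Direct computation gives

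$$\frac w{p^{3/2}}=X-\frac{X^2}{1+P},\qquad \frac v{q^{3/2}}=Y-\frac{Y^2}{1+Q},\qquad X+Y=1-u+(1+u)XY .$$

We have $\Sigma\ge p$ and $(1+w)(1+w/2)\ge11w/4$. Therefore

$$\frac1{2\Sigma}+\frac{q^2}{2\Sigma^3}=u-u^2w\Big(1-\frac w{2\Sigma}\Big)\le u-u^2X\Big(1+\frac w2\Big)\le u-\frac{11}4u^2X^2 .$$

It remains to show that

$$(1+u)XY\le\Big(\frac1{1+P}+\frac{11}4u^2\Big)X^2+\frac1{1+Q}Y^2 .\tag{19}$$

By AM–GM, (19) holds if four times the product of the two coefficients on the right is at least $(1+u)^2$.

Since $p,q\in[1,\Sigma]$ and $p+q=1+\Sigma$, convexity gives $P+Q\le1+\sqrt u$. Since $pq\ge\Sigma$, we have $PQ\le\sqrt u$. Thus $(1+P)(1+Q)\le2(1+\sqrt u)$. Using also $1+Q\le2$, four times the product of the coefficients is at least

$$\frac2{1+\sqrt u}+\frac{11}2u^2 .$$

This is at least $(1+u)^2$ exactly when

$$\frac{1-u}{(1+\sqrt u)^2}\ge2u-\frac92u^2 .$$

For $u\ge1/2$, the right side is negative. For $u\le1/2$, the left side is at least $(1-u)/3$. The inequality then follows from $\frac{27}2u^2-7u+1\ge0$, whose discriminant is $-5$. ∎
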